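# Eigen-Adjusted Functional Principal Component Analysis from the Diagonal Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In eigen-adjusted Functional Principal Component Analysis (FPCA), covariates move the eigenvalues of the covariance function and leave its eigenfunctions fixed. The usual estimators rely on two or more observations of the same curve and discard the diagonal. We ask whether the diagonal, that is, the variance as a function of time and covariates, already determines the covariance. Suppose the rank is finite and known and the eigenvalue functions are affinely independent. Then, for almost every smooth system of eigenfunctions, the covariance is locally identified if and only if every $s$ eigenfunctions have at least $s(s-1)/2$ zeros in total. The classical counts $0,1,2,\dots$ lie exactly on this boundary. If all the inequalities are strict, identification is global among models with at least as many zeros. If one is an equality, this fails on an open set. We also find the local minimax rates from one noisy sub-Gaussian observation per curve, when the mean and the sampling density are known. For twice differentiable eigenfunctions they are $n^{-5/14}$ in $L^2$ and $n^{-2/7}$ in the uniform norm, and $n^{-3/7}$ for the pooled eigenvalues. Twice differentiable covariate-specific eigenvalues are estimated at the same pointwise rate as from fully observed curves.

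## 1 INTRODUCTION

FPCA can be carried out when each curve is recorded at only a few times, by pooling products of observations across subjects (Yao et al., 2005; Hall et al., 2006). The theory, up to the recent minimax results of Yan and Yao (2026), requires at least two observations per curve. In general this is necessary. Different covariance functions can share a diagonal, and the minimax risk from one observation per Gaussian curve stays bounded away from zero (Belhakem, 2026, Proposition 5.2). Methods for functional fragments still need a band around the diagonal (Descary and Panaretos, 2019; Lin and Wang, 2022). The diagonal can suffice in random coefficient models, where the basis functions are known (Hermann and Holzmann, 2021).

Jiang, Lila, Aston and Wang (2022) introduced eigen-adjusted FPCA, a functional version of the common principal components of Flury (1984), in which

$$\Gamma(t,t',z)=\sum_k\lambda_k(z)\phi_k(t)\phi_k(t') \tag{1.1}$$

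for a covariate $z$. They use this structure to save computation and to compare eigenvalues across $z$. We show that, at finite rank, it can also reveal the correlation between two times when no subject has been observed twice. Only variances are used, so the results cover Gaussian curves.

The mechanism is a count. As $z$ varies, the diagonal of a rank-$L$ model reveals the linear span of $\phi_1^2,\dots,\phi_L^2$. This leaves $L^2$ unknown coefficients. Orthonormality gives $L(L+1)/2$ equations. Each sign change of an eigenfunction gives one more, because its square must touch zero there. When $\phi_k$ has $k-1$ zeros, as in Sturm's oscillation theorem, these supply exactly the missing $L(L-1)/2$ equations. We turn this count into a classification for generic eigenfunctions, and then determine the statistical cost of relying on it.

The closest earlier ideas come from two areas. Identification through heteroskedasticity (Sentana and Fiorentini, 2001; Rigobon, 2003) exploits changing factor variances, but it uses entire covariance matrices. In nonnegative matrix factorization, uniqueness comes from zeros of the factors (Donoho and Stodden, 2003). Krone and Kubjas (2021) study this with a rigidity matrix, and show that an infinitesimally rigid factorization of rank $L$ needs at least $L^2-L+1$ zeros. We borrow that viewpoint. Our factors are squares of orthonormal functions, which leads to a different matrix and to a count that is both necessary and sufficient. The role of one spare equation in global uniqueness parallels redundant rigidity of graphs (Hendrickson, 1992).

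Section 2 gives the identification results. Section 3 gives the estimators and their rates. Section 4 contains examples and Section 5 a discussion. The assumptions are listed in Appendix A, and the proofs are in Appendices B and C.

## 2 EIGEN-ADJUSTED FPCA ON THE DIAGONAL

Let $t\in[0,1]$, and let $z$ range over a compact hypercube in $\mathbb R^p$. Fix $L\ge2$. A *system* is a vector $\phi=(\phi_1,\dots,\phi_L)^T$ of orthonormal $C^1$ functions. We write $\phi^2$ for its componentwise square, and "smooth" means $C^\infty$. Each subject contributes a single observation

$$Y_i=\mu(T_i,Z_i)+\sum_{k=1}^L\zeta_{ik}\phi_k(T_i)+\varepsilon_i .$$

Given $(T_i,Z_i)$, the scores and the error are centered and uncorrelated, with variances $\lambda_k(Z_i)$ and $\sigma^2$. The functions $\lambda_1>\dots>\lambda_L>0$ are continuous. The conditional variance of $Y_i$ is

$$V(t,z)=\sigma^2+\lambda(z)^T\phi^2(t).$$

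For Gaussian data, $\mu$ and $V$ determine the conditional law of $Y_i$.

Call a system $\psi$ a *mimic* of $\phi$ if $\psi^2=A\phi^2$ for an invertible matrix $A$. A mimic is *trivial* if it differs from $\phi$ only in signs and order.

Under A.1–A.2, identification is a question about mimics. By A.1, the differences $V(\cdot,z)-V(\cdot,z')$ span the same space as the $\phi_k^2$. Hence any rank-$L$ model with the same $V$ has a mimic as its eigenfunctions. By A.2, its error variance is $\sigma^2$ and its eigenvalues are $A^{-T}\lambda(z)$. Conversely, if $A$ is close to the identity, these eigenvalues are positive and ordered. A nontrivial mimic then defines a model with the same $V$ and a different covariance.

### 2.1 Zeros and Rigidity

A system is *regular* if all its zeros are simple and interior and no two components share a zero. Let $m_k$ be the number of zeros of $\phi_k$ in $(0,1)$. The *nodal excess* of the counts $m=(m_1,\dots,m_L)$ is

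$$d(m)=\min_{\emptyset\ne S\subset\{1,\dots,L\}}\Big\{\sum_{k\in S}m_k-\binom{|S|}{2}\Big\}.$$

The inequalities expressed by $d(m)\ge0$ are those of Landau (1953) for the scores in a tournament. The Sturm counts $m_k=k-1$ have $d=0$. The counts $(1,1,2,\dots,L-1)$, with one more zero, have $d=1$.

For a regular $C^2$ system, define the principal value integrals

$$J_{jkl}=\mathrm{p.v.}\int_0^1\frac{\phi_j\phi_l^2}{\phi_k},\qquad j\neq k,\ l\ne k.$$

The *nodal matrix* $M(\phi)$ has a column for each ordered pair $(k,l)$ with $l\ne k$, and two kinds of rows:

- for each zero $\tau$ of $\phi_k$, a row with $\phi_l^2(\tau)$ in each column $(k,l)$;
- for each pair $\{j,k\}$, a row with $J_{jkl}$ in each column $(k,l)$ and $J_{kjl}$ in each column $(j,l)$.

All other entries are zero. We call $\phi$ *rigid* if it is regular and $M(\phi)$ has full column rank.

To define "almost every", let $e_1,e_2,\dots$ have dense span in $\mathcal E=C^\infty([0,1];\mathbb R^L)$. Suppose that $f=\sum_i\xi_ie_i$ converges almost surely in $\mathcal E$, where the $\xi_i$ are independent standard normal. An example is $f_k(t)=\sum_{i\ge0}\xi_{ki}t^i/i!$. A property holds for *almost every system* if, for every such $f$, it holds with probability one for the Gram–Schmidt orthonormalization of $f$. Every nonempty open set of smooth systems has positive probability.

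### 2.2 Identification

The first result limits the oscillation of every mimic, however far it is from $\phi$.

**Theorem 2.1.** *Almost every system $\phi$ is regular, satisfies A.2, and has the following property. If $\psi$ is a mimic of $\phi$ and exactly $s$ components of $\psi$ are not of the form $\pm\phi_l$, then these components have at most $\binom s2$ zeros in $(0,1)$ in total.*

**Theorem 2.2.** *Let $m$ be the counts of some smooth regular system.*

*(a) If $d(m)<0$, almost every system with counts $m$ lies on a nonconstant continuous curve of its mimics, all regular with counts $m$.*

*(b) If $d(m)\ge0$, almost every system with counts $m$ is rigid. Every smooth rigid system satisfying A.2 has an $L^2$ neighborhood in which it is its own only mimic.*

*(c) If $d(m)=0$, then for every $\epsilon>0$ there is a nonempty open set of smooth regular systems with counts $m$, each having a regular mimic with counts $m$ and $0<|A-I|<\epsilon$.*

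*(d) If $d(m)>0$, then for almost every system $\phi$ with counts $m$, every nontrivial mimic has fewer interior zeros in total than $\phi$, and has nodal excess at most zero.*

*Remark 2.1.* Under A.1, the covariance is therefore generically locally identified by $V$ exactly when $d\ge0$. It is generically identified among all models with at least as many zeros exactly when $d>0$. In that case the counts need not be known: the true model is the one that fits $V$ with the most zeros.

## 3 ESTIMATION

We first estimate the eigenfunctions, without smoothing over $z$, and then the eigenvalues. We take $\mu$ as known and set it to zero. The conditional density $g(t\mid z)$ of $T$ is also known, as it is when the investigator draws the observation times. The eigenfunctions have $r\ge2$ bounded derivatives, where $r$ is an integer, and

$$h=n^{-1/(2r+3)}.$$

### 3.1 Eigenfunctions

Let $b(z)$ be a vector of bounded functions such that $B=\mathrm{cov}\{b(Z),\lambda(Z)\}$ has rank $L$. If A.1 holds and $Z$ has full support, the monomials up to a sufficiently high degree will do. For an interval $I$ put

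$$\hat v(I)=\frac1n\sum_{i=1}^n\frac{Y_i^2\{b(Z_i)-\bar b\}\mathbf 1(T_i\in I)}{g(T_i\mid Z_i)},$$

where $\bar b$ is the sample mean. This estimates $B\int_I\phi^2$, since centering removes $\sigma^2$.

Let $\mathcal N_\psi$ be the set of zeros of the components of $\psi$. Define

$$D_\psi(I)=h+|I|+\mathrm{dist}(I,\mathcal N_\psi),\qquad \omega_\psi(I)=1+\log\frac{D_\psi(I)^2}{h|I|},$$

$$Q(\psi,\tilde B)=\max_{I}\frac{|\hat v(I)-\tilde B\int_I\psi^2|}{|I|^{1/2}\,\omega_\psi(I)},$$

where the maximum is over dyadic intervals of length at least $1/n$. Let $(\hat\phi,\hat B)$ minimize $Q$, to within $n^{-1/2}$, over the set $\Psi\times\mathcal B$ of A.4–A.5. Multiscale criteria of this type go back to Nemirovski (1985), and calibration by scale to Dümbgen and Spokoiny (2001). Our weights demand the closest fit near the zeros.

**Theorem 3.1.** *Let $\phi^0$ be the rigid system of A.5. There is $\rho_0>0$ such that, uniformly over models satisfying A.3–A.5 with $\|\phi-\phi^0\|_{C^1}\le\rho_0$, and for a suitable choice of signs and order of $\hat\phi$,*

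$$\|\hat\phi-\phi\|_\infty=O_P\big(n^{-r/(2r+3)}\big),\qquad \|\hat\phi-\phi\|_2=O_P\big(n^{-(2r+1)/(4r+6)}\big).$$

*Remark 3.1.* A.5 requires the closure of the search set $\Psi$ to contain no nontrivial mimic of $\phi^0$. Theorem 2.2 provides two such sets.

- For a smooth rigid $\phi^0$ satisfying A.2, take the systems with $\|\psi\|_{C^r}\le R$ in a small $L^2$ ball around $\phi^0$. This covers almost every system with the Sturm counts.
- For almost every $\phi^0$ with $d>0$, no localization is needed. Take all systems with positive nodal excess such that $\|\psi\|_{C^r}\le R$, $|\psi_k|+|\psi_k'|\ge1/R$ on $[0,1]$, and $|\psi_k|\ge1/R$ at both endpoints. This set contains $\phi^0$ for large $R$, and zero counts are preserved under its $C^1$ limits.

### 3.2 Pooled and Covariate-specific Eigenvalues

Split the data, so that a second sample of size $n$ is independent of $\hat\phi$. Put $\hat\eta=(1,\hat\phi_1^2,\dots,\hat\phi_L^2)^T$. On the second sample form

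$$U_i=\Big(\int\hat\eta\hat\eta^T\Big)^{-1}\frac{\hat\eta(T_i)Y_i^2}{g(T_i\mid Z_i)},$$

using a generalized inverse if necessary. The mean of the $U_i$ estimates $(\sigma^2,\lambda^*)$, where $\lambda^*=E\lambda(Z)$. A local linear smoother of $U_i$ on $Z_i$, with bandwidth $n^{-1/(p+4)}$, estimates $(\sigma^2,\lambda(z))$. The pooled covariance $\Gamma^*=\sum_k\lambda_k^*\phi_k\otimes\phi_k$ is estimated by substitution.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, and with the same uniformity,*

$$|\hat\lambda^*-\lambda^*|=O_P\big(n^{-(r+1)/(2r+3)}\big),\qquad\|\hat\Gamma^*-\Gamma^*\|_2=O_P\big(n^{-(2r+1)/(4r+6)}\big).$$

*If A.6 also holds, then $|\hat\lambda(z)-\lambda(z)|=O_P(n^{-2/(p+4)})$ at each interior point $z$.*

### 3.3 Optimality

Fix a Gaussian model satisfying A.1–A.4, with $\sigma^2>0$, eigenvalues $\lambda^0$ and a smooth rigid system $\phi^0$. For small $\rho_1>0$, let $\mathcal P$ consist of the Gaussian models with the same design and error variance such that $\|\phi-\phi^0\|_{C^r}\le\rho_1$ and $\|\lambda-\lambda^0\|_\infty\le\rho_1$. By Remark 3.1, the upper bounds for $\phi$, $\lambda^*$ and $\Gamma^*$ hold uniformly on $\mathcal P$.

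**Theorem 3.3.** *There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat\phi}\ \sup_{\mathcal P}\ P\big(\|\hat\phi-\phi\|_2\ge cn^{-(2r+1)/(4r+6)}\big)>0.$$

*The same holds for $\|\hat\Gamma^*-\Gamma^*\|_2$ at this rate, for $\|\hat\phi-\phi\|_\infty$ at the rate $n^{-r/(2r+3)}$, and for $|\hat\lambda^*-\lambda^*|$ at the rate $n^{-(r+1)/(2r+3)}$.*

*Remark 3.2.* For $r=2$, sparse designs with at least two observations per curve give the eigenfunction rate $n^{-2/5}$ (Hall et al., 2006). One observation gives $n^{-5/14}$, a loss of only $n^{3/70}$. For $\lambda(z)$ there is no loss. Even with fully observed Gaussian curves and known eigenfunctions, a bump in $\lambda_1$ of width $H=n^{-1/(p+4)}$ and height of order $H^2$ has bounded Kullback–Leibler divergence. So $n^{-2/(p+4)}$ cannot be improved.

## 4 EXAMPLES

**A rigid system.** Simulation 3A of Jiang et al. (2022) uses $\phi_k(t)=\sin(2\pi kt)+\cos(2\pi kt)$ for $k=1,2$. This system is regular with $m=(2,4)$ and satisfies A.2. The rows of $M$ belonging to zeros already have rank two, so it is rigid. A nonnegative combination of $\phi_1^2$ and $\phi_2^2$ has nonnegative coefficients, and it has a zero only if one coefficient vanishes. Every mimic whose two components both have a zero is therefore trivial.

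**A symmetric exception.** Let $L=2$, with $\phi_1>0$ even and $\phi_2$ odd about $1/2$. For all small $a$, the function $(\phi_1^2+a\phi_2^2)^{1/2}$ is orthogonal to $\phi_2$. Thus "almost every" cannot be replaced by "every" in the first statement of Theorem 2.2(b). For $m=(0,1)$, rigidity means exactly that $\int\phi_2^3/\phi_1\ne0$.

**All three signs of $d$ occur.** Small regular perturbations of the normalized functions $\cos(k\pi t)$ have $d=0$ when $k=0,\dots,L-1$, and $d=1$ when $k=1,\dots,L$. For $d<0$, normalize the orthogonal step functions with values $(1,1,1)$, $(1,2,-3)$ and $(5,-4,-1)$ on thirds of $[0,1]$. Smooth the jumps, and restore orthonormality by a small perturbation away from them. The result has $m=(0,1,1)$ and $d=-1$.

## 5 DISCUSSIONS

In a finite-rank eigen-adjusted model, cross-sectional variances can carry all the longitudinal covariance information. For generic eigenfunctions, their zeros decide whether they do. The zeros also set the rates, because the variance is least sensitive to an eigenfunction where that eigenfunction vanishes.

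The results have limitations. They require (1.1) to hold exactly with a known finite rank, and the eigenvalues must vary in $L$ independent directions. With the Sturm counts, identification is in general only local. The constants may be large near non-rigid systems, such as the symmetric one above. Finally, minimizing $Q$ is a nonconvex problem, and we make no claim about its computational cost or finite-sample performance.

## APPENDIX A: ASSUMPTIONS

The first two assumptions concern identification.

**A.1** The functions $1,\lambda_1,\dots,\lambda_L$ are linearly independent.

**A.2** The functions $1,\phi_1^2,\dots,\phi_L^2$ are linearly independent.

The others concern estimation. Here $R$ is a fixed constant.

**A.3** The $(T_i,Z_i,Y_i)$ are independent and identically distributed, $\mu=0$, and $E\{\exp(Y^2/R)\mid T,Z\}\le2$. The density $g$ is known and $1/R\le g\le R$.

**A.4** $|b|\le R$, and $B$ belongs to the set $\mathcal B$ of matrices of its size having $L$ singular values, all in $[1/R,R]$.

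**A.5** $\phi\in\Psi$, where $\Psi$ is a set of systems with $C^r$ norm at most $R$. The reference system $\phi^0\in\Psi$ is rigid, satisfies A.2, and has no nontrivial mimic in the $C^1$ closure of $\Psi$.

**A.6** $Z$ has a fixed continuous positive density, and the second derivatives of $\lambda$ are bounded by $R$. The smoothing kernel is a bounded symmetric density with compact support.

## APPENDIX B: PROOFS FOR SECTION 2

### Generic systems

Let $F(\phi,\theta)\in\mathbb R^c$ be defined on an open subset of $\mathcal E\times\mathbb R^q$, and continuously differentiable with respect to some $C^\kappa$ norm on $\mathcal E$. Call $(\phi,\theta)$ *good* if $\phi$ is a system and the $\phi$-derivatives of $F_1,\dots,F_c$ and of the Gram entries $\langle\phi_j,\phi_k\rangle$, $j\le k$, are linearly independent. The first lemma is a standard transversality argument.

**Lemma B.1.** *(i) If $c>q$, then almost every system $\phi$ admits no $\theta$ such that $(\phi,\theta)$ is good and $F(\phi,\theta)=0$. (ii) If $q=0$ and $N\subset\mathbb R^c$ is a Borel null set, the event that $\phi$ is good and $F(\phi)\in N$ has probability zero.*

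*Proof.* Write the Gram–Schmidt map as $\Pi f=Gf$, where the triangular matrix $G$ is a smooth function of the Gram matrix of $f$. If the derivatives of the Gram entries at $\phi=\Pi f$ vanish in the direction $u$, then $D\Pi(f)G^{-1}u=u$. At a good point, the $f$-derivative of $F(\Pi f,\theta)$ is therefore onto. By density, it is already onto on the span of $e_1,\dots,e_K$ for some $K$.

Fix $K$ and condition on $\xi_i$ for $i>K$. The points $(\xi_1,\dots,\xi_K,\theta)$ where $F=0$ and the $\xi$-derivative is onto form a $C^1$ manifold of dimension $K+q-c<K$. Its projection to $\mathbb R^K$ is null. For (ii), the preimage of a null set under a submersion is null. The events involved are projections of Borel sets, hence universally measurable. Apply Fubini's theorem and take the union over $K$. ∎

Call $\phi$ *free* on an interval if no nonzero polynomial in $L$ variables vanishes at $\phi(t)$ for all $t$ in that interval.

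**Lemma B.2.** *Almost every system is free on every interval and regular, and no nonzero linear combination of its squares has a zero of infinite order.*

*Proof.* Take the $N$ monomials up to a given degree, and $N$ distinct points $t_i$ in a given rational interval. The determinant of the monomials evaluated at the $f(t_i)$ is a nonzero polynomial in a nondegenerate Gaussian vector, so it is almost surely nonzero. Hence $f$, and therefore $Gf$, is free. In particular A.2 holds.

Suppose $F$ depends only on derivatives of $\phi$ at finitely many points. Test a linear relation among the derivatives of $F$ and of the Gram entries on $u=\chi\phi$, where the smooth scalar function $\chi$ vanishes near those points. Freeness forces the Gram coefficients to vanish. So goodness only requires the derivatives of the $F_i$ to be independent.

Regularity now follows from Lemma B.1(i), applied to $(\phi_k(t),\phi_k'(t))$ and $(\phi_j(t),\phi_k(t))$ with parameter $t$, and to $\phi_k(0)$ and $\phi_k(1)$.

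Finally, suppose $w=\sum_la_l\phi_l^2\ne0$ vanishes to infinite order at $t$. Some $a_l\phi_l(t)$ is nonzero, since otherwise regularity makes $w$ a multiple of one $\phi_l^2$, whose zeros have order two. So $F=(w(t),\dots,w^{(L+1)}(t))$ is good. It has $L+2$ components and $L+1$ parameters $(a,t)$, or $L$ parameters at an endpoint. Lemma B.1(i) applies. ∎

**Lemma B.3.** *Let $\phi$ be free on an interval. Let $y_1,\dots,y_N$ be functions with $y_i^2=\ell_i(\phi^2)$, where the $\ell_i$ are nonzero, pairwise non-proportional linear forms. Then the products $y_iy_j$, $i<j$, and the squares $\phi_1^2,\dots,\phi_L^2$ are linearly independent on that interval.*

*Proof.* Suppose $\ell_0(\phi^2)+\sum_{i<j}c_{ij}y_iy_j=0$ for a linear form $\ell_0$. The product

$$\prod_{\epsilon\in\{\pm1\}^N}\Big\{\ell_0(u)+\sum_{i<j}c_{ij}\epsilon_i\epsilon_j\sqrt{\ell_i(u)}\sqrt{\ell_j(u)}\Big\}$$

is even in each square root, so it is a polynomial in $u$. It vanishes along $u=\phi^2(t)$, so by freeness it is zero. Hence one factor vanishes in the field $\mathbb R(u)(\sqrt{\ell_1},\dots,\sqrt{\ell_N})$.

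By unique factorization, no nonempty product of distinct $\ell_i$ is a square in $\mathbb R(u)$. By Kummer theory, the $2^N$ products of distinct square roots are then linearly independent over $\mathbb R(u)$. So $\ell_0=0$ and all $c_{ij}=0$. ∎

### Square roots

We need to differentiate inner products of square roots of functions that have zeros. Take points $0=\tau_0<\tau_1<\dots<\tau_{N+1}=1$ and integers $\kappa_i\ge0$, even at the interior points. Choose a sign on each gap. Then $P(t)=\prod_i|t-\tau_i|^{\kappa_i}$ is a polynomial on $[0,1]$.

For smooth $w$ write $w=P\tilde w+\pi_w$, where $\pi_w$ is the Hermite interpolant of $w$ at the roots of $P$. Up to sign, $\tilde w$ is a divided difference of $w$. It is therefore linear in $w$ and smooth in $(t,\tau)$. When $\tilde w>0$ on $[0,1]$, define

$$\mathrm{rt}(w,\tau)=\pm(P\tilde w)^{1/2},$$

with the chosen signs.

Inner products of such functions, with each other or with smooth functions, are continuously differentiable in all arguments. Indeed, after a gap is rescaled to $x\in[0,1]$, the integrand is a fixed weight $x^\alpha(1-x)^{\alpha'}$ times a smooth function of all variables.

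If $\pi_w=0$, then $\mathrm{rt}(w,\tau)^2=w$, and for smooth $y>0$,

$$\mathrm{rt}(y^2w,\tau)=y\,\mathrm{rt}(w,\tau). \tag{B.1}$$

### Proof of Theorem 2.1

Let $\phi$ be as in Lemma B.2, and let $\psi$ be a mimic with $\psi^2=A\phi^2$. By normalization, the rows of $A$ sum to one. Let $S$ index the $s$ components that are not of the form $\pm\phi_l$.

If $\psi_k^2=\phi_l^2$, then $\psi_k=\pm\phi_l$, because $\psi_k$ is $C^1$ and the zeros of $\phi_l$ are simple. So the rows of $A$ indexed by $S$ and the coordinate vectors are pairwise non-proportional.

Each $w_k=(A\phi^2)_k$ has finitely many zeros, all of finite order. Let $\tau_1<\dots<\tau_N$ be the interior points where some $\psi_k$ with $k\in S$ vanishes, and let $\nu_i$ of these functions vanish at $\tau_i$. For suitable orders and signs, $\psi_k=\mathrm{rt}(w_k,\tau)$ for $k\in S$. As parameter $\theta$ take $\tau$ and the rows of $A$ indexed by $S$, so that $q=s(L-1)+N$. We list equations satisfied by $(\phi,\theta)$.

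*Point equations.* Among the $\nu_i$ indices with $\psi_k(\tau_i)=0$, choose a maximal set $S_i$ for which the vectors $(A_{kl}\phi_l(\tau_i))_{l\le L}$ are linearly independent. Impose $w_k(\tau_i)=w_k'(\tau_i)=0$ for $k\in S_i$. There are two cases.

- No $\phi_l$ vanishes at $\tau_i$. Then $|S_i|=\nu_i$, since $A$ is invertible.
- Exactly one $\phi_l$ vanishes there. Then $|S_i|\ge\max(1,\nu_i-1)$, because deleting a column lowers the rank by at most one and none of the rows is a multiple of a coordinate vector. In this case also impose $\phi_l(\tau_i)=0$.

In both cases there are at least $\nu_i+1$ equations at $\tau_i$. Their derivatives in a direction $u$ are linearly independent. In a linear relation, the terms in $u'(\tau_i)$ force the coefficients of the $w_k'(\tau_i)$ to vanish. The terms in $u(\tau_i)$ then force the others to vanish, since in the second case the chosen vectors have zero $l$th coordinate.

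*Pair equations.* Impose $\langle\psi_j,\psi_k\rangle=0$ for the $\binom s2+s(L-s)$ pairs that meet $S$. Here $\psi_k$ stands for $\mathrm{rt}(w_k,\tau)$ if $k\in S$, and for the appropriate $\pm\phi_l$ otherwise.

To check goodness, test a linear relation on $u=\chi\phi$ for arbitrary smooth $\chi$. The point equations have derivative zero. By (B.1), the pair equations have derivatives $2\int\chi\psi_j\psi_k$. The Gram entries have derivatives $2\int\chi\phi_j\phi_k$. By Lemma B.3, the coefficients of all pair equations and Gram entries vanish. The remaining coefficients vanish by the independence of the point equations.

Finally,

$$c-q\ \ge\ \sum_i\nu_i+\binom s2+s(L-s)-s(L-1)\ =\ \sum_i\nu_i-\binom s2 .$$

If this is positive, Lemma B.1(i) confines $\phi$ to a null set. There are only countably many choices of indices, orders and signs. ∎

### Proof of Theorem 2.2

Call a square submatrix of $M$ *matchable* if its rows can be paired with its columns through positions that are not set to zero in the definition of $M$.

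**Lemma B.4.** *For almost every system, every matchable submatrix of $M(\phi)$ is nonsingular.*

*Proof.* Fix the counts, and let $F$ list all the entries $\phi_l^2(\tau)$ and $J_{jkl}$. Each occurs exactly once in $M$. Simple zeros depend differentiably on $\phi$. So do the $J_{jkl}$, by partial fractions and the identity

$$\mathrm{p.v.}\int_0^1\frac{y(t)}{t-\tau}\,dt=\int_0^1\frac{y(t)-y(\tau)}{t-\tau}\,dt+y(\tau)\log\frac{1-\tau}{\tau}.$$

Test a linear relation on $u=\chi\phi$, with $\chi$ vanishing near all zeros. The functions $\phi_j\phi_l^2/\phi_k$ and $\phi_j\phi_k$ are distinct Laurent monomials in $\phi$, so by freeness their coefficients vanish. The values $\phi_l^2(\tau)$ can be varied one at a time. Thus $\phi$ is good. A matchable determinant is a nonzero polynomial in $F$, and Lemma B.1(ii) applies. ∎

For a set $S$ of size $s$, let $M_S$ consist of the $s(L-1)$ columns $(k,l)$ with $k\in S$ and the rows that meet them. The number of these rows is

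$$\sum_{k\in S}m_k+\binom s2+s(L-s)=s(L-1)+\sum_{k\in S}m_k-\binom s2 . \tag{B.2}$$

*Local equations.* Let $\phi$ be a smooth regular system, and let $a=(a_{kl})_{k\in S,\,l\ne k}$ be small. For $k\in S$, the function $w_k=\phi_k^2+\sum_{l\ne k}a_{kl}\phi_l^2$ has a unique critical point $\tau(a)$ near each zero $\tau$ of $\phi_k$. Put $\psi_k=\mathrm{rt}(w_k,\tau(a))$, with double roots and the signs of $\phi_k$. Put $\psi_j=\phi_j$ for $j\notin S$.

Let $F_S(\phi,a)$ list the values $w_k(\tau(a))$, and $2\langle\psi_j,\psi_k\rangle$ for the pairs that meet $S$. Then $F_S(\phi,0)=0$. After normalization, every small zero of $F_S$ gives a regular mimic with the same counts. Under A.2, distinct zeros give distinct mimics.

Differentiate in $a$ at zero. The first components give $\dot w_k(\tau)$. Also $2\phi_k\dot\psi_k=\dot w_k-\sum_\tau\dot w_k(\tau)H_\tau$, where the $H_\tau$ are Hermite basis polynomials. So the Jacobian of $F_S$ is $M_S$, with multiples of the rows for zeros added to the rows for pairs.

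**(a)** Choose $S$ minimal subject to $\sum_Sm_k<\binom s2$. For a nonempty $S'\subset S$ of size $s'$, minimality applied to $S\setminus S'$ gives

$$\sum_{S'}m_k\le\binom s2-\binom{s-s'}2=\binom{s'}2+s'(s-s').$$

The number of rows of $M_S$ that meet only columns with first index in $S'$ is therefore

$$\sum_{S'}m_k+\binom{s'}2+s'(L-s)\le s'(L-1).$$

By Hall's marriage theorem and Lemma B.4, $M_S$ almost surely has full row rank. By (B.2) it has more columns than rows. The implicit function theorem gives a curve of zeros of $F_S$ through $a=0$.

**(b)** By (B.2), $d\ge0$ is Hall's condition for matching every column of $M$ to a row. Lemma B.4 gives rigidity.

Now let $\phi$ be smooth and rigid and satisfy A.2, and let $\psi$ be a mimic close to it in $L^2$. Then $A$ is close to the identity. So $\psi_k^2/A_{kk}=w_k$ for a small $a$, with $S=\{1,\dots,L\}$.

The function $w_k$ is strictly convex near each zero of $\phi_k$ and positive elsewhere. Away from those zeros, $\psi_k$ has the sign of $\phi_k$. It must therefore vanish near each of them. Since $w_k\ge0$, it vanishes at the critical point. Hence $F_S(\phi,a)=0$. The Jacobian is injective, so $a=0$.

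**(c)** Choose a nonempty $S$ with $\sum_Sm_k=\binom s2$. Then $M_S$ is square and matchable. In a matching, some row $\{j,k\}$ is paired with a column $(k,l)$. All columns with first index $k$ have the same pattern, so we may take $l=j$. Let $\Delta$ be the cofactor of this entry $J_{jkj}$. Fix a regular system $\phi$ with counts $m$, free on every interval, for which $\Delta\ne0$ and $\det M_S\ne0$.

*Step 1: changing the sign of the determinant.* The determinant is affine in $J_{jkj}$ with slope $\Delta$. A large enough change of that entry in one direction reverses its sign. Since $\int\phi_j\phi_k=0$, there is an interior point $t_0\notin\mathcal N_\phi$ where the sign of $\phi_j\phi_k$ is that direction.

Let $0\le\chi\le1$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $\theta\in[0,1]$ put

$$y(t)=\epsilon^{\theta\chi\{(t-t_0)/(\kappa\epsilon^2)\}}\in[\epsilon,1].$$

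Leave $\phi_j$ unchanged, multiply $\phi_k$ by $y^2$, and multiply the other components by $y$. The integrand of $J_{jkj}$ is multiplied by $y^{-2}$, and every other integrand in $M$ by at most $y^{-1}$.

So $J_{jkj}$ changes by $O(\kappa)$, and at $\theta=1$ by at least a constant times $\kappa$ in the required direction. The other entries change by $O(\kappa\epsilon)$ and the Gram matrix by $O(\kappa\epsilon^2)$.

Restore orthonormality by multiplying all components by $(1+u)^{1/2}$. Here $u$ is smooth, depends linearly on the Gram defect, and is supported in a fixed interval away from $t_0$ and the zeros. This is possible because the products $\phi_i\phi_l$ are linearly independent there.

Take $\kappa$ large and then $\epsilon$ small. We obtain a path of smooth regular systems with counts $m$, all equal to $\phi$ on some interval. Along it $\Delta\ne0$ and $\det M_S$ changes sign. By Lemma B.4, systems with nonzero determinant are dense. By connectedness, some $\phi^*$ on the path is a limit of systems with each sign of the determinant.

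*Step 2: a second solution.* Near $(\phi^*,0)$, solve all equations in $F_S=0$ except the one for $\{j,k\}$, for all unknowns except $x=a_{kj}$. This is possible because $\Delta\ne0$. Let $\Theta(\phi,x)$ be the remaining component. For systems $\phi$,

$$\Theta(\phi,0)=0,\qquad\partial_x\Theta(\phi,0)=\det M_S/\Delta .$$

Fix small $0<x_1<x_2$. It suffices to find a system $\phi$, arbitrarily near $\phi^*$, for which $\Theta(\phi,\cdot)$ takes both signs on $(0,x_2]$. That property is open and gives a zero with $x>0$.

If $\Theta(\phi^*,x_i)\ne0$ for some $i$, choose a nearby $\phi$ for which $\partial_x\Theta(\phi,0)$ has the opposite sign.

Otherwise $x_1$ and $x_2$ give unnormalized mimics $\psi^{(1)}$ and $\psi^{(2)}$ of $\phi^*$. If a smooth $u$ is orthogonal to all products $\phi^*_l\phi^*_{l'}$, then $(1+\epsilon u)^{1/2}\phi^*$ is a system. By (B.1) and implicit differentiation, the $\epsilon$-derivative of $\Theta(\cdot,x_i)$ at zero is $2\int uG_i$. Here $G_i$ equals $\psi_j^{(i)}\psi_k^{(i)}$ plus a combination of the products for the other pairs.

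The squares of $\phi_k^*,\psi_k^{(1)},\psi_k^{(2)}$ are pairwise non-proportional, because their values of $x$ differ. Apply Lemma B.3 to the distinct components of $\phi^*,\psi^{(1)},\psi^{(2)}$. It shows that $G_1$ and $G_2$ are linearly independent modulo the products $\phi_l^*\phi_{l'}^*$. We can therefore choose $u$ with $\int uG_1>0>\int uG_2$, and take $\epsilon>0$ small.

**(d)** A nontrivial mimic replaces $s\ge1$ components of $\phi$. These have more than $\binom s2$ zeros. By Theorem 2.1, their replacements have at most $\binom s2$. ∎

## APPENDIX C: PROOFS FOR SECTION 3

### Proof of Theorem 3.1

Throughout, note that $n^{-1/2}=h^{r+3/2}$.

*Step 1: the noise.* First replace $\bar b$ by $Eb(Z)$. The summands of $\hat v(I)$ then have mean $B\int_I\phi^2$ and $j$th absolute moments at most $j!C^j|I|$. By Bernstein's inequality, for $x\ge1$ and $|I|\ge1/n$, the deviation exceeds $Cx(|I|/n)^{1/2}$ with probability at most $Ce^{-x}$.

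There are at most $C2^jh/\ell$ dyadic intervals of length $\ell$ with $2^jh\le D_\phi(I)<2^{j+1}h$, and none unless $\ell<2^{j+1}h$. Hence

$$\sum_Ie^{-2\omega_\phi(I)}\le C\sum_{j\ge0}\ \sum_{\ell<2^{j+1}h}\frac{\ell}{8^jh}\le C .$$

A union bound gives $Q(\phi,B)=O_P(n^{-1/2})$. Restoring $\bar b$ preserves this, since $\bar b-Eb=O_P(n^{-1/2})$ and the same deviation bound applies with $b-Eb$ replaced by $1$.

From now on work on the event $Q(\phi,B)\le Kn^{-1/2}$, with $K$ fixed and $n$ large. Put

$$\psi=\hat\phi,\qquad A=(\hat B^T\hat B)^{-1}\hat B^TB,\qquad e=\psi^2-A\phi^2,\qquad\omega=\omega_\phi+\omega_\psi.$$

The triangle inequality gives, for dyadic $I$ with $|I|\ge1/n$,

$$\Big|\int_I(\hat B\psi^2-B\phi^2)\Big|+\Big|\int_Ie\Big|\le Cn^{-1/2}|I|^{1/2}\omega(I). \tag{C.1}$$

This extends to every interval of length at least $1/n$. Such an interval is a union of admissible dyadic intervals $I'$, at most two of each length, and a remainder of length at most $4/n$. The integrands are bounded, and $\omega(I')\le\omega(I)+2\log(|I|/|I'|)$. Note also that $\omega(I)\le C\log n$.

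*Step 2: localization.* We claim that, up to signs and order, $\psi$ lies in any prescribed $C^1$ neighborhood of $\phi^0$ once $\|\phi-\phi^0\|_{C^1}$ and $\sup_I|\int_I(\hat B\psi^2-B\phi^2)|$ are small enough.

Otherwise the Arzelà–Ascoli theorem gives a system $\psi^\infty$ in the closure of $\Psi$, not a trivial mimic of $\phi^0$, with $B'(\psi^\infty)^2=B''(\phi^0)^2$ for some $B',B''\in\mathcal B$. Both matrices have rank $L$, so $\psi^\infty$ is a mimic. This contradicts A.5. The neighborhood prescribed below, and hence $\rho_0$, does not depend on $K$.

*Step 3: exact linear equations.* Put

$$\delta=\psi-\phi,\qquad\bar\phi=(\psi+\phi)/2,\qquad a=A-I,\qquad w=a\phi^2.$$

The definition of $e$ and the orthonormality of both systems give

$$2\bar\phi_k\delta_k=w_k+e_k,\qquad\int(\bar\phi_j\delta_k+\bar\phi_k\delta_j)=0\quad(j\le k). \tag{C.2}$$

Let $\rho(t)=\mathrm{dist}(t,\mathcal N_{\bar\phi})$. In a small enough neighborhood of $\phi^0$, the zeros of $\bar\phi$ are simple and separated, and $|\bar\phi_k|\ge c\rho$.

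Let $\mathcal Ma$ list the values $w_k(\tau)$ at the zeros $\tau$ of $\bar\phi_k$, together with

$$\mathrm{p.v.}\int\big(w_k\bar\phi_j/\bar\phi_k+w_j\bar\phi_k/\bar\phi_j\big),\qquad j\le k. \tag{C.3}$$

When $\bar\phi=\phi=\phi^0$, the linear map $\mathcal M$ is injective. Rigidity forces the off-diagonal entries of a null vector $a$ to vanish, and the rows with $j=k$ then force its diagonal to vanish.

Near a zero $\tau$ of $\bar\phi_k$, the $C^2$ bounds give $w_k\bar\phi_j/\bar\phi_k=\mathrm{const}/(t-\tau)+O(|a|)$. So restricting (C.3) to $\{\rho>x\}$ changes it by $O(x|a|)$ for small $x$. It follows that $\mathcal M$ is continuous under $C^1$ convergence with bounded $C^2$ norms. In a small enough neighborhood of $\phi^0$, therefore,

$$|a|\le C|\mathcal Ma|. \tag{C.4}$$

Let $\Lambda\ge1$ satisfy $\omega\le\Lambda\omega_{\bar\phi}$ on intervals of length at least $1/n$. For now we can take $\Lambda=C\log n$.

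*Step 4: a pointwise bound.* Fix $t$ and $h^2\le H\le1$. On an interval of length $H$ containing $t$, $\delta_k$ is within $CH^r$ of its Taylor polynomial of degree $r-1$ at $t$. By Markov's inequality for polynomials, that polynomial has modulus at least $|\delta_k(t)|/2$ on a subinterval of length $cH$.

The number of zeros of $\bar\phi$ is bounded. So this subinterval contains an interval $I$ of length $c'H$ on which $\rho\ge c''\{H+\rho(t)\}$. Unless $|\delta_k(t)|\le4CH^r$, the product $\bar\phi_k\delta_k$ has constant sign on $I$ and $|\delta_k|\ge|\delta_k(t)|/4$ there. Integrating the first identity in (C.2) over $I$ gives

$$|\delta_k(t)|\le CH^r+\frac{C}{H+\rho(t)}\Big[|a|+\frac{\Lambda}{(nH)^{1/2}}\Big\{1+\log\frac{(h+H+\rho(t))^2}{hH}\Big\}\Big]. \tag{C.5}$$

With $H=\kappa h$ for a constant $\kappa\ge1$, this yields

$$\|\delta\|_\infty\le C_\kappa\Lambda h^r+C|a|/(\kappa h), \tag{C.6}$$

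where the last constant $C$ does not depend on $\kappa$.

*Step 5: the matrix $a$.* We show that

$$|\mathcal Ma|\le C\big(h|a|+h\|\delta\|_\infty+\Lambda h^{r+1}\big). \tag{C.7}$$

For the values $w_k(\tau)$, average the first identity in (C.2) over $[\tau-h,\tau+h]$ and use (C.1).

For (C.3), use the second identity in (C.2). The set $\{\rho\le h\}$ contributes $O(h\|\delta\|_\infty)$. On $\{\rho>h\}$ substitute $2\delta_k=(w_k+e_k)/\bar\phi_k$, and likewise for $\delta_j$. The terms in $w$ give (C.3) up to $O(h|a|)$.

For the terms in $e$, split $\{\rho>h\}$ into boundedly many intervals, on each of which $\rho(t)=|t-\tau|$ for a single zero $\tau$. There,

$$|\bar\phi_j/\bar\phi_k|\le C/\rho,\qquad|(\bar\phi_j/\bar\phi_k)'|\le C/\rho^2,\qquad\Big|\int_\tau^te_k\Big|\le C\Lambda n^{-1/2}\rho^{1/2}\{1+\log(\rho/h)\}.$$

Integration by parts bounds these terms by $C\Lambda(nh)^{-1/2}=C\Lambda h^{r+1}$. This proves (C.7).

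Combining (C.4), (C.6) and (C.7) gives $|a|\le C(h+1/\kappa)|a|+C_\kappa\Lambda h^{r+1}$. For large $\kappa$ and $n$ we conclude that

$$|a|\le C\Lambda h^{r+1},\qquad\|\delta\|_\infty\le C\Lambda h^r. \tag{C.8}$$

With $\Lambda=C\log n$, this shows that corresponding zeros of $\phi$, $\psi$ and $\bar\phi$ are within $o(h)$ of each other. Their weights $\omega$ are then comparable. So (C.5) and (C.8) hold with a constant $\Lambda$, which proves the uniform rate.

*Step 6: the $L^2$ rate.* In (C.5) put $x=1+\rho(t)/h$ and $H=hx^{-1/2}$. Then $H\ge h^2$ and $H+\rho(t)\ge chx$, so

$$|\delta_k(t)|\le Ch^r\{x^{-r/2}+x^{-1}+x^{-3/4}(1+\log x)\}.$$

The expression in braces is square integrable over $x\ge1$. Hence $\|\delta\|_2^2\le Ch^{2r+1}$. ∎

### Proof of Theorem 3.2

Work on the same event, and let $\eta=(1,\phi_1^2,\dots,\phi_L^2)^T$. By A.2 for $\phi^0$, the matrix $\int\hat\eta\hat\eta^T$ has a bounded inverse.

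The first component of $\hat\eta-\eta$ is zero and the others are $w_k+e_k$. By (C.1), the primitive of $e$ is uniformly $O(n^{-1/2}\log n)=o(h^{r+1})$. Integration by parts and (C.8) give $\int\hat\eta(\hat\eta-\eta)^T=O(h^{r+1})$. Conditionally on the first sample, therefore,

$$E(U_i\mid Z_i=z)=\{I+O(h^{r+1})\}\,(\sigma^2,\lambda(z)^T)^T,$$

with a matrix that does not depend on $z$. The conditional variances of the $U_i$ are bounded.

Averaging gives the rate for $\hat\lambda^*$, and Theorem 3.1 then gives the rate for $\hat\Gamma^*$. Under A.6 the regression function has bounded second derivatives. A local linear smoother with bandwidth $H$ then has error $O_P\{H^2+(nH^p)^{-1/2}\}$ at an interior point (Fan and Gijbels, 1996). Finally, $h^{r+1}\le n^{-3/7}=o(n^{-2/(p+4)})$ for every $p\ge1$. ∎

### Proof of Theorem 3.3

Write $\phi=\phi^0$, and take $\bar\phi=\phi$ in $\mathcal M$. Setting (C.3) to zero imposes $L(L+1)/2<L^2$ linear conditions on $a$. Choose a solution $a\ne0$ and put $w=a\phi^2$. Since $\mathcal M$ is injective, $w_{k_0}(\tau_0)\ne0$ at some zero $\tau_0$ of some $\phi_{k_0}$. Let $\lambda$ be $\lambda^0$ plus a small constant vector, chosen so that $a^T\lambda^*\ne0$.

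Let $\chi$ be the even cutoff from the proof of Theorem 2.2(c). Put $\chi_k(t)=\sum_\tau\chi\{(t-\tau)/h\}$, summed over the zeros of $\phi_k$. For a small constant $\gamma>0$ define

$$\epsilon=\gamma h^{r+1},\qquad y_k=\epsilon w_k(1-\chi_k)/\phi_k^2,\qquad\tilde\psi_k=\phi_k(1+y_k)^{1/2}.$$

Let $x_k(t)$ be the distance from $t$ to the zeros of $\phi_k$, or $1$ if there are none. Then $y_k=0$ where $x_k\le h$. Elsewhere $|y_k^{(i)}|\le C\epsilon x_k^{-2-i}$, and hence

$$|(\tilde\psi_k-\phi_k)^{(i)}|\le C\epsilon x_k^{-1-i}\le C\gamma h^{r-i},\qquad 0\le i\le r.$$

On the same set,

$$\tilde\psi_k-\phi_k=\frac{\epsilon w_k(1-\chi_k)}{2\phi_k}+O(\epsilon^2x_k^{-3}). \tag{C.9}$$

Because $\chi$ is even, $\mathrm{p.v.}\int\chi_kw_k\phi_j/\phi_k=O(h)$. By (C.9) and the choice of $a$, the Gram matrix of $\tilde\psi$ is

$$I+O(\epsilon h+\epsilon^2h^{-2})=I+O(h^{r+2}).$$

Its Gram–Schmidt orthonormalization $\psi$ therefore differs from $\tilde\psi$ by $O(h^{r+2})$ in $C^r$. Put $\tilde\lambda=(I+\epsilon a)^{-T}\lambda$. For small $\gamma$ and large $n$, both $(\phi,\lambda)$ and $(\psi,\tilde\lambda)$ belong to $\mathcal P$.

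We have $\psi_k^2=\{(I+\epsilon a)\phi^2\}_k-\epsilon\chi_kw_k+O(h^{r+2})$. So the two variance functions differ by $O(\epsilon)$ for $t$ in a set of length $O(h)$, and by $O(h^{r+2})$ elsewhere. Both are at least $\sigma^2$. The Kullback–Leibler divergence between the two samples is at most

$$Cn(\epsilon^2h+h^{2r+4})=C\gamma^2+o(1).$$

On the other hand, (C.9) gives $|\psi_{k_0}-\phi_{k_0}|\ge c\gamma h^r$ on $[\tau_0+2h,\tau_0+3h]$. Consequently,

$$\|\psi-\phi\|_\infty\ge c\gamma h^r,\qquad\|\psi-\phi\|_2\ge c\gamma h^{r+1/2},\qquad|\tilde\lambda^*-\lambda^*|\ge c\gamma h^{r+1}.$$

The pooled eigenvalues are positive and distinct, so the Davis–Kahan inequality gives $\|\psi-\phi\|_2\le C\|\tilde\Gamma^*-\Gamma^*\|_2$. Two laws with bounded Kullback–Leibler divergence cannot be tested with vanishing error (Tsybakov, 2009, Theorem 2.2). All four lower bounds follow. ∎
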